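\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ene}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Nor}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[Strong convergence to the transport density]{Strong convergence of finite element approximations of the $L^1$ optimal transport density}
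\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piazzon, Facca and Putti approximate the $L^1$ optimal transport density by the minimizers of a two-grid finite element energy, and prove weak$^*$ convergence in the sense of measures. We show that in the plane the same minimizers converge strongly in $L^1$, for every bounded source and every vanishing relaxation parameter, provided almost no transport ray is parallel to a mesh edge. For a given source this excludes at most countably many orientations of the mesh. In dimension $d\ge3$ the corresponding statement is false. It becomes true if the mesh of the potential is refined $\lceil\log_2d\rceil$ times instead of once and the relaxation parameter is at most of the order of the mesh size.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The $L^1$ optimal transport density}
Monge's problem asks how to carry one mass distribution onto another so that the average distance travelled is least. Let $\Omega=(0,1)^d$, $d\ge2$, and let $f=f^+-f^-\in L^\infty(\Omega)$ have zero mean and compact support. By Kantorovich duality, the least cost of carrying $f^+$ onto $f^-$ is the maximum of $\int fu$ over $1$-Lipschitz functions. A maximizer $u^*$ is called a \emph{potential} of $f$. Together with the \emph{optimal transport density} $\mu^*\ge0$ it solves the Monge--Kantorovich equations
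\begin{equation}\label{eq:MK}
-\dive(\mu^*\nabla u^*)=f,\qquad|\nabla u^*|\le1,\qquad|\nabla u^*|=1\quad\mu^*\text{-a.e.}
\end{equation}
The density is bounded and unique, and $\mu^*\nabla u^*$ is the only vector measure on $\overline\Omega$ of least total variation with divergence $-f$; see \cite{EG,FM} and \cite[Ch.~4]{Sa}.

The variational problems behind \eqref{eq:MK} have linear growth and are not strictly convex, so the natural compactness of their discretizations is that of measures. This is the setting of the analysis of the Raviart--Thomas method in \cite{BP}. Primal-dual gap estimates are given in \cite{BS}, and experimental orders for a coarse-grained error of the density in \cite{NS}. Weak convergence leaves room for oscillations on the scale of the mesh. Facca, Daneri, Cardin and Putti \cite{FDCP} observed such oscillations, and removed them in practice by computing the potential on a once refined mesh. Piazzon, Facca and Putti \cite[Theorem 2.6]{PFP} proved weak$^*$ convergence for a variational version of this two-grid method. The experiments in both papers measure the error in a Lebesgue norm, but to our knowledge convergence in such a norm has not been proved.

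The closest strong convergence result we know concerns elastic sheets of variable thickness, where checkerboards are a classical issue \cite{DS}. Petersson \cite{Pe} showed that piecewise constant thicknesses need not converge in norm, and that they do converge when the optimal stress is regular and biaxial. The flux in \eqref{eq:MK} is always uniaxial, and we assume no regularity of the solution.

\subsection{The present study}
The method of \cite{PFP} discretizes the following functional, whose only minimizer is $\mu^*$.

\begin{definition}[Transport energy \cite{FPP}, see also \cite{BBS}]
For a non-negative measure $\mu$ on $\Omega$,
\[
\Ene(\mu):=\sup_{u\in C^1(\overline\Omega)}\Big(2\int fu\,dx-\int|\nabla u|^2d\mu\Big)+\int d\mu .
\]
\end{definition}

One takes $\mu$ piecewise constant on a mesh of size $h_n$, takes $u$ piecewise affine on its refinement, and adds a relaxation parameter $\delta_n\to0$ to the conductivity. Let $\mu_n^*$ be a minimizer of the resulting energy.

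\begin{problem}\label{prob}
Does $\mu_n^*$ converge to $\mu^*$ in norm?
\end{problem}

We first (Section \ref{sec:fem}) describe the scheme and state the main result, Theorem \ref{thm:main}. For $d=2$, under the assumptions of \cite{PFP} alone, $\mu_n^*\to\mu^*$ in measure outside the union $Z$ of the transport rays parallel to a mesh edge. If $Z$ is negligible, as it is for a generic orientation of the mesh, then
\[
\|\mu_n^*-\mu^*\|_{L^1(\Omega)}\to0,
\]
and the fluxes converge in $L^1$ too. The same holds for $d\ge3$ if $\delta_n=O(h_n)$ and the potential is computed after $k$ refinements, with $2^k\ge d$.

Next (Section \ref{sec:rays}) we collect facts on transport rays and absorb $\delta_n$ into the source. We then prove (Section \ref{sec:energy}) that the discretization error in the energy is $o(h_n)$ for every bounded source. This is the order needed for the proof of the theorem (Section \ref{sec:strong}). It forbids oscillations of $\mu_n^*$ below the scale $\sqrt{h_n}$, and it forces the averages of $\mu_n^*$ at that scale to solve the correct differential equation along the rays.

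Finally (Section \ref{sec:counter}) we show that with a single refinement the answer to Problem \ref{prob} is negative in every dimension $d\ge3$, even when $Z$ is empty.

\section{Finite element discretization and main result}\label{sec:fem}

\subsection{Finite element discretization of $\Ene$}
Let $\T^n$ be conforming simplicial meshes of $\Omega$ obtained from $\T^0$ by uniform (red, or Freudenthal) refinement, and let $h=h_n$ be the largest diameter in $\T^n$. The simplices $2^nT$, $T\in\T^n$, $n\ge0$, fall into finitely many translation classes. The nodes of $\T^{n+k}$ in $T\in\T^n$ are the points with barycentric coordinates in $2^{-k}\Z$.

Fix $k\ge1$ and positive numbers $\delta=\delta_n\to0$. Let $\W_n$ be the space of continuous piecewise affine functions on $\T^{n+k}$. For $\mu\ge0$ piecewise constant on $\T^n$, set
\[
\Ene_n^k(\mu):=\sup_{w\in\W_n}\Big(2\int_\Omega fw-\int_\Omega(\mu+\delta_n)|\nabla w|^2\Big)+\int_\Omega\mu .
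\]
For $k=1$ this is the functional $\Ene_n$ of \cite{PFP}. In general it is their $\Ene_{n,n+k-1}$, up to a relabelling of $\delta_n$.

Let $P$ denote averaging over the elements of $\T^n$. The functional $\Ene_n^k$ is smooth, convex and coercive. Hence minimizers exist, and $\mu_n^*\ge0$ is one if and only if, for some $u_n^*\in\W_n$ with zero mean,
\begin{equation}\label{eq:KKT}
\begin{gathered}
\int_\Omega(\mu_n^*+\delta_n)\nabla u_n^*\cdot\nabla w=\int_\Omega fw\quad\forall w\in\W_n,\\
P|\nabla u_n^*|^2\le1,\qquad\mu_n^*\,(1-P|\nabla u_n^*|^2)=0;
\end{gathered}
\end{equation}
cf.\ \cite[Corollary 2.5]{PFP}. We call $w\in\W_n$ \emph{admissible} if $P|\nabla w|^2\le1$. Admissible functions are uniformly Lipschitz.

\subsection{Strong convergence of the minimizers}
Let $\Omega_0$ be the union of the interiors of the elements of $\T^0$ that meet $\supp\mu^*$. Let $\Nor$ be the finite set of unit normals to the facets, of all the meshes $\T^n$, that meet $\Omega_0$. Put
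\[
Z:=\{x\in\Omega:\ \mu^*(x)>0,\ \nabla u^*(x)\cdot\nu=0\text{ for some }\nu\in\Nor\}.
\]

\begin{hypothesis}[Transversality]\label{hyp}
The set $Z$ has Lebesgue measure zero.
\end{hypothesis}

\begin{theorem}\label{thm:main}
Let $\mu_n^*\in\argmin\Ene_n^k$, and assume that either
\begin{itemize}
\item[(a)] $d=2$, with $k\ge1$ and $\delta_n\to0$ arbitrary, or
\item[(b)] $d\ge3$, $2^k\ge d$ and $\delta_n=O(h_n)$.
\end{itemize}
Then $\mu_n^*\to\mu^*$ weakly$^*$ as measures on $\overline\Omega$, and in measure on $\Omega\setminus Z$. If Hypothesis \ref{hyp} holds, then
\[
\mu_n^*\to\mu^*\quad\text{and}\quad\mu_n^*\nabla u_n^*\to\mu^*\nabla u^*\qquad\text{strongly in }L^1(\Omega).
\]
\end{theorem}

\begin{remark}
Hypothesis \ref{hyp} holds for every source in generic position. After a dilation, $f$ is supported in the ball inscribed in $\Omega$ and can be rotated relative to the meshes. For fixed unit vectors $e,\nu$, the rotations $Q$ with $Qe\cdot\nu=0$ form a null set, so by Fubini's theorem the hypothesis holds for almost every $Q$. In the plane at most countably many rotations fail, because at most countably many level sets of $\nabla u^*$ have positive measure.
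\end{remark}

\begin{remark}
We do not know whether Hypothesis \ref{hyp} can be dropped, and we claim no rate in $L^1$. In the test case of \cite{PFP} all rays are parallel to grid lines, so the theorem gives strong convergence there only after the grid is turned.
\end{remark}

The proof of Theorem \ref{thm:main} occupies the next three sections.

\section{Transport rays and reference problems}\label{sec:rays}

Scalar functions on $\Omega$, and the meshes, are extended to $\R^d$ by even reflections across the faces of the cube. This preserves Lipschitz constants and admissibility. By summation over the copies of $\Omega$, it also preserves weak formulations without boundary conditions, for exponentially decaying test functions.

We use the probability density $K(z)=c_d\exp(-\sqrt{1+|z|^2})$ and $K_t=t^{-d}K(\cdot/t)$. Then
\begin{equation}\label{eq:K}
|\nabla K_t|\le K_t/t,\qquad K_t(y)\le3K_t(y')\quad\text{if }|y-y'|\le t,
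\end{equation}
and $\int_\Omega\phi\,(K_t*\psi)=\int_\Omega\psi\,(K_t*\phi)$ for extended functions. Integrals against a kernel are over $\R^d$; the others are over $\Omega$ unless indicated. Constants $C,c>0$ never depend on $n$, which is assumed large.

\subsection{The density along the rays}
Let $g\in L^\infty(\Omega)$ have zero mean, potential $u$ and transport density $m$. Thus $\int m\nabla u\cdot\nabla\psi=\int g\psi$ for Lipschitz $\psi$, and $\int gu=\int m$. A \emph{ray} is a maximal open segment in $\Omega$ along which $u$ grows with slope one. We use the following known facts \cite{EG,CFM,FM}, \cite[Theorems 1.4 and 1.5]{Kl}.

The rays are disjoint, their union $\mathcal R$ is Borel, and $g=m=0$ a.e.\ outside $\mathcal R$. At $x\in\mathcal R$ the function $u$ is differentiable, and $e(x):=\nabla u(x)$ is the direction of the ray. Lebesgue measure on $\mathcal R$ disintegrates along the rays into measures $J(s)\,ds$, where $s\in(s_-,s_+)$ is arclength, $J$ is smooth and positive, and $J^{1/(d-1)}$ is concave. For $d=2$ the function $J$ is affine, being the Jacobian of ray coordinates $(t,s)\mapsto x(t)+se(x(t))$. Since optimal plans move mass along rays, on almost every ray
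\begin{equation}\label{eq:ray}
m(s)J(s)=\int_s^{s_+}gJ=-\int_{s_-}^sgJ .
\end{equation}
A prime denotes $d/ds$, and $r=\min(s-s_-,s_+-s)$ is the distance to the nearer end.

\begin{lemma}\label{lem:ray}
We have $g=0$ a.e.\ on $\{m=0\}$. With $C$ depending on $d$ and $\|g\|_\infty$, a.e.\ on $\mathcal R$,
\[
m\le Cr,\qquad|J'|/J\le C/r,\qquad|m'|\le|g|+Cm/r\le C,
\]
and $\int_{\mathcal R\cap\{r<t\}}(m/r)^2\le C\int_{\mathcal R\cap\{r<t\}}g^2$ for $t>0$. Moreover,
\begin{equation}\label{eq:cone}
|u(x+z)-u(x)-e(x)\cdot z|\le\frac{|z|^2}{2r(x)}\qquad(x\in\mathcal R,\ z\in\R^d).
\end{equation}
\end{lemma}

\begin{proof}
Concavity gives $|J'|/J\le(d-1)/r$, and $J(t)\le2^{d-1}J(s)$ if $t$ lies between $s$ and the end nearer to $s$. On the lower half of a ray, \eqref{eq:ray} therefore yields
\[
m(s)\le C\int_{s_-}^s|g|,\qquad m(s)J(s)^{1/2}\le C\int_{s_-}^s|g|J^{1/2},
\]
and likewise on the upper half. The first bound gives $m\le Cr$. The second and Hardy's inequality give the integral estimate. The identity $m'=-g-mJ'/J$ gives the bound on $m'$ and the first assertion. Finally, for $0<t<r(x)$,
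\[
u(x+z)\le u(x-te)+|z+te|\le u(x)+e\cdot z+|z|^2/(2t),
\]
and the lower bound follows in the same way from the point $x+te$.
\end{proof}

\subsection{Strong continuity of the density in the plane}
The next statement is what allows an arbitrary $\delta_n$ in case (a).

\begin{proposition}\label{prop:cont}
Let $d=2$, and let $g_j\to f$ in $L^1$ be uniformly bounded with zero mean. Their densities $m_j$ and potentials $u_j$ satisfy $m_j\to\mu^*$ in $L^1$ and $\int\mu^*|\nabla u_j-\nabla u^*|^2\to0$.
\end{proposition}

\begin{proof}
It suffices to argue along a subsequence. Up to constants, $u_j$ then converges uniformly to a potential $u$ of $f$. Hence $\int m_j=\int g_ju_j\to\int\mu^*$ and
\[
\int\mu^*|\nabla u_j-\nabla u^*|^2\le2\int f(u^*-u_j)\to0 .
\]
Since the $m_j$ are uniformly bounded, it remains to prove that $\limsup m_j\le\mu^*$ a.e., along a further subsequence.

Suppose $x$ lies on a ray of $u$ and on a ray of $u_j$, with directions $e$ and $e_j$. Let $I_j^\eta(x)$ be the set of $s$ for which $x+se$ and $x+se_j$ lie on the respective rays at distance at least $\eta$ from the ends. For other $x$ let it be empty. We claim that, for each $\eta>0$,
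\begin{equation}\label{eq:along}
\int_{I_j^\eta(x)}|g_j(x+se_j)-f(x+se)|\,ds\to0\quad\text{in }L^1(\Omega).
\end{equation}
Since $J(t)\le CJ(s)/\eta$ whenever $r(s)\ge\eta$, the disintegration shows that replacing both $g_j$ and $f$ by $\varphi\in C(\overline\Omega)$ changes the $L^1$ norm in \eqref{eq:along} by at most $C\eta^{-1}(\|g_j-\varphi\|_1+\|f-\varphi\|_1)$. For $\varphi$ the claim follows by dominated convergence, because $e_j\to e$ along the indices with $I_j^\eta(x)\ne\emptyset$. Indeed, any limit of the corresponding rays is a nontrivial closed segment containing $x$ on which $u$ has slope one. This proves \eqref{eq:along}. After a diagonal extraction, the convergence holds at a.e.\ $x$ for all $\eta$.

Fix such an $x$, not lying on an exceptional ray of $u$ or of any $u_j$, and a subsequence along which $m_j(x)$ has a positive limit. Parametrize rays so that $x$ corresponds to $s=0$, and normalize $J_j(0)=1$. By Lemma \ref{lem:ray} we may assume that the rays of $u_j$ through $x$ converge to a segment $I\ni0$, which is part of a ray of $u$. We may also assume that $J_j\to\tilde J$, affine and positive on $I$, and that $m_j\to\tilde m\ge0$, Lipschitz and vanishing at both ends of $I$. By \eqref{eq:along}, $(\tilde m\tilde J)'=-f\tilde J$, while $(\mu^*J)'=-fJ$. Thus
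\[
\big((\tilde m-\mu^*)J\big)'=\frac{\tilde m}{\tilde J}\,(J'\tilde J-J\tilde J').
\]
The last factor is constant. So $(\tilde m-\mu^*)J$ is monotone on $I$ and non-positive at both ends, whence $\tilde m(0)\le\mu^*(x)$.
\end{proof}

\subsection{The reference problems}
We compare the $n$-th discrete solution with the exact solution for a source $g_n$. In case (b), let $g_n=f$ and let $U_n$ be a potential of $f$ with least Dirichlet integral, independent of $n$. In case (a), let $U_n$ maximize $2\int fu-\delta_n\int|\nabla u|^2$ among $1$-Lipschitz functions with zero mean, and let $g_n=f+\delta_n\Delta U_n$.

\begin{lemma}\label{lem:ref}
In both cases $\|g_n\|_\infty\le2\|f\|_\infty$ and $U_n$ is a potential of $g_n$. If $m_n$ is the density of $g_n$, then
\begin{equation}\label{eq:ref}
\|g_n-f\|_1+\|m_n-\mu^*\|_1+\int\mu^*|\nabla U_n-\nabla u^*|^2\to0 .
\end{equation}
Moreover $\delta_n\Xi_n=o(h_n)$ for each fixed $\Lambda\ge1$, where
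\[
\Xi_n:=\int_\Omega\int K_{\Lambda h_n}(y-x)|\nabla U_n(y)-\nabla U_n(x)|^2\,dy\,dx .
\]
\end{lemma}

\begin{proof}
Case (b) follows from the continuity of translations in $L^2$. In case (a) we use the method of Brezis and Stampacchia \cite{BrSt}. Write $u=U_n$. For every $1$-Lipschitz $w$,
\begin{equation}\label{eq:VI}
\delta\int\nabla w\cdot\nabla(u-w)\le\delta\int\nabla u\cdot\nabla(u-w)\le\int f(u-w).
\end{equation}
Given $p\ge2$ and $t>0$, let $\beta$ be the inverse of $s\mapsto|s|^{p-2}s$. Let $w$ solve $-\Delta w=\beta((u-w)/t)$ on the torus $\R^d/(2\Z)^d$; this is the Euler equation of a strictly convex coercive functional. By uniqueness, $w$ has the symmetries of $u$. Since $\beta$ is increasing, the comparison principle turns $u(\cdot+y)\le u+|y|$ into $w(\cdot+y)\le w+|y|$. So \eqref{eq:VI} applies and gives
\[
\delta\int|\Delta w|^p\le-\int f\,|\Delta w|^{p-2}\Delta w .
\]
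As $t\to0$ we have $w\to u$. Hence $\|\delta\Delta u\|_p\le\|f\|_p$ for $2\le p\le\infty$, and $\|\delta\Delta u\|_2^2\le-\int f\,\delta\Delta u$. Since $\delta_n\Delta U_n\rightharpoonup0$ in $L^2$, we get $\delta_n\|D^2U_n\|_2=\|\delta_n\Delta U_n\|_2\to0$.

The second inequality in \eqref{eq:VI} says that $U_n$ is a potential of $g_n$. Proposition \ref{prop:cont} gives \eqref{eq:ref}. Finally $|\nabla U_n|\le1$ gives $\Xi_n\le Ch\|D^2U_n\|_1=o(h/\delta)$.
\end{proof}

In the next two sections $g,u,m$ stand for $g_n,U_n,m_n$, and $e,r,J$ refer to the rays of $U_n$. Since $f=0$ a.e.\ on $\{\mu^*=0\}$, \eqref{eq:ref} implies
\begin{equation}\label{eq:small}
\lim_{t\to0}\limsup_n\int_{\{m\le t\}}|g|=0 .
\end{equation}

\section{Energy estimates of order $o(h)$}\label{sec:energy}

\subsection{Upper bound for admissible functions}
An admissible function need not be $1$-Lipschitz, so it may do better than the potential. We show that the gain is $o(h)$. To this end we mollify it along each ray with a radius that vanishes at the ends; a related regularization of Wasserstein geodesics is used in \cite{EMR}. The radius is merely measurable across the rays, which calls for the following Poincar\'e inequality.

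\begin{lemma}\label{lem:poincare}
There are $q>1$ and $C$, depending only on $d$, with the following property. Let $A\subset\Omega$ and $\tau:A\to(0,1]$ be measurable, let $\phi$ be Lipschitz on $\R^d$, and set
\[
\bar\phi(x)=(K_{\tau(x)}*\phi)(x),\qquad a(x)=\tau(x)^2\,(K_{\tau(x)}*|\nabla\phi|^2)(x).
\]
Then $\|\phi-\bar\phi\|_{L^q(A)}\le C(\int_Aa)^{1/2}$.
\end{lemma}

\begin{proof}
We first find $p>2$ such that
\begin{equation}\label{eq:level}
\|\phi-\bar\phi\|_{L^p(\{a\le t^2\})}\le Ct\qquad(t>0).
\end{equation}
By Vitali's lemma there are disjoint balls $B(x_i,\tau_i)$, with $\tau_i=\tau(x_i)$ and $a(x_i)\le t^2$, such that each $x\in\{a\le t^2\}$ satisfies $|x-x_i|\le3\tau_i$ and $\tau(x)\le\frac32\tau_i$ for some $i$. Rescale so that $x_i=0$ and $\tau_i=1$. For the points $x$ attached to this ball,
\begin{align*}
|\phi(x)-\bar\phi(x)|&\le\int_0^{3/2}\!\!\int K(z)|z|\,|\nabla\phi(x+sz)|\,dz\,ds
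\le C\int\frac{\exp(-\frac35|y-x|)}{|y-x|^{d-1}}|\nabla\phi(y)|\,dy\\
&\le C\int\frac{\exp(-\frac1{10}|y-x|)}{|y-x|^{d-1}}\sqrt{K(y)}\,|\nabla\phi(y)|\,dy .
\end{align*}
By Young's inequality, for some $p>2$ the $L^p$ norm of this function is at most $C\|\sqrt K\nabla\phi\|_2\le Ct$. Scaling back and using $\sum\tau_i^d\le C$ gives \eqref{eq:level}.

Let $N^2=\int_Aa$, which we may assume positive. Put $A_0=\{a\le N^2\}$ and $A_j=\{4^{j-1}N^2<a\le4^jN^2\}$ for $j\ge1$. Then $|A_j|\le4^{1-j}$, and H\"older's inequality gives $\int_{A_j}|\phi-\bar\phi|^q\le C(2^jN)^q4^{-j(1-q/p)}$. This is summable for $1<q<2p/(p+2)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Uniformly over admissible $w\in\W_n$, $\ \int gw\le\int m+o(h)$.
\end{proposition}

\begin{proof}
Fix $L\ge1$ and $\eta\in(0,1)$. We write $\eps$ for non-negative quantities, independent of $L$ and $w$, with $\lim_{\eta\to0}\limsup_n\eps=0$. Constants do not depend on $L,\eta$. On $A=\{m>0\}$, outside which $g=0$ a.e., put
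\[
\tau^2=Lh\min(m,\eta),\qquad X=\int_A\big(m|\tau'|^2+|g|\tau^2/r\big).
\]
We have $m|\tau'|^2=\frac14Lh|m'|^2\one_{\{m<\eta\}}$ and $\tau^2/r\le CLh\min(1,\eta/m)$. Distinguishing $r<\sqrt\eta$ from $r\ge\sqrt\eta$, Lemma \ref{lem:ray} gives
\[
\int_{\{0<m<\eta\}}|m'|^2\le C\int_{\{m\le C\sqrt\eta\}}g^2+C\eta .
\]
Hence $X\le Lh\eps$ by \eqref{eq:small}.

\emph{Step 1: integration along the rays.} For Lipschitz $w$ and $x\in A$, define $\bar w$ as in Lemma \ref{lem:poincare} and
\[
D_w(x)=\int K(z)|\nabla w(x+\tau z)-e(x)|^2dz,\qquad N_w(x)=(K_\tau*|\nabla w|^2)(x)-1 .
\]
Since $\int K(z)z\,dz=0$,
\[
\bar w'=\int K(z)\nabla w(x+\tau z)\cdot(e+\tau'z)\,dz\le1+\tfrac12N_w-\tfrac12D_w+C|\tau'|\sqrt{D_w}.
\]
Integrating $(mJ)'=-gJ$ by parts on each component of $\{m>0\}$ in a ray gives $\int_Ag\bar w=\int_Am\bar w'$. Therefore
\begin{equation}\label{eq:step1}
\int_Ag\bar w+\frac14\int_AmD_w\le\int m+\frac12\int_AmN_w+CX .
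\end{equation}
By \eqref{eq:cone}, $\int_A|g||u-\bar u|\le CX$. Since $N_u\le0$ and $\int gu=\int m$, \eqref{eq:step1} for $u$ yields $\int_AmD_u\le CX$.

\emph{Step 2: the term $N_w$.} Let $w$ be admissible, and let $\vartheta=\osc_T\nabla w$ on each $T\in\T^n$. The function $\zeta=|\nabla w|^2-P|\nabla w|^2$ satisfies $P\zeta=0$, $|\zeta|\le C\vartheta$ and $N_w\le K_\tau*\zeta$. By Poincar\'e's inequality, for smooth $M$,
\begin{equation}\label{eq:zeta}
\Big|\int_TM\zeta\Big|\le Ch\int_T|\nabla M|\vartheta .
\end{equation}
We have $\vartheta^2\le CP|\nabla w-e|^2$ for any constant vector $e$. If $\tau\ge h$, then \eqref{eq:K} gives $K_\tau*\vartheta^2\le CD_w$, and \eqref{eq:zeta} gives $N_w\le C(h/\tau)\sqrt{D_w}$. If $\tau<h$, we use $N_w\le C$. In either case $N_w\le\frac14D_w+Ch^2/\tau^2$, so
\[
\int_A\min(m,\eta)N_w\le\frac14\int_A\min(m,\eta)D_w+\frac{Ch}L .
\]
On $\{m>\eta\}$ the radius is the constant $\tau_0=\sqrt{L\eta h}\ge h$. Let $M=K_{\tau_0}*(m-\eta)^+$. By \eqref{eq:zeta} and $|\nabla M|\le M/\tau_0$,
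\[
\int_A(m-\eta)^+N_w\le\int M\zeta\le\frac14\int_A(m-\eta)^+D_w+\frac{Ch}{L\eta}\,\tau_0\|\nabla M\|_1 .
\]
The functions $(m_n-\eta)^+$ converge in $L^1$ and $\int\nabla K=0$, so $\tau_0\|\nabla M\|_1\to0$. Thus \eqref{eq:step1} becomes
\begin{equation}\label{eq:step2}
\int_Ag\bar w+\frac18\int_AmD_w\le\int m+\frac{Ch}L+Lh\eps+o(h).
\end{equation}

\emph{Step 3: removing the mollification.} Let $\phi=w-u$, so that $K_\tau*|\nabla\phi|^2\le2(D_w+D_u)$. Apply Lemma \ref{lem:poincare} on $A'=\{0<m<\sqrt\eta\}$, where $\tau^2\le Lhm$, and on $A\setminus A'$, where $\tau^2\le Lh\sqrt\eta\,m$. With $q'$ the conjugate exponent, \eqref{eq:small} gives
\begin{align*}
\int_A|g||\phi-\bar\phi|&\le C\big(\|g\|_{L^{q'}(A')}+\eta^{1/4}\big)\Big(Lh\int_Am(D_w+D_u)\Big)^{1/2}\\
&\le\frac18\int_Am(D_w+D_u)+Lh\eps .
\end{align*}
Add this to \eqref{eq:step2} and use the two bounds on $u$ from Step 1. We obtain $\int gw-\int m\le Ch/L+Lh\eps+o(h)$. Divide by $h$, and let $n\to\infty$, $\eta\to0$ and $L\to\infty$, in this order.
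\end{proof}

\subsection{An admissible recovery sequence}
In both cases of Theorem \ref{thm:main} we have $2^k\ge d$, so each facet $F$ of $\T^n$ contains a node of $\T^{n+k}$ in its relative interior. The hat function $\varphi_F$ of this node vanishes on all other facets of $\T^n$. As in \cite{BR}, we correct the nodal interpolant $I$ on $\T^n$ by setting
\[
\Pi\psi=I\psi+\sum_F\frac{\int_F(\psi-I\psi)}{\int_F\varphi_F}\,\varphi_F\in\W_n .
\]
The operator $\Pi$ acts element by element and reproduces affine functions. By scaling, it is bounded for the norm $\|\psi\|_{L^\infty(T)}$, and
\begin{equation}\label{eq:Pi}
h^{-1}\|\psi-\Pi\psi\|_{L^\infty(T)}+\|\nabla\Pi\psi\|_{L^\infty(T)}\le C\|\nabla\psi\|_{L^\infty(T)} .
\end{equation}
It preserves facet averages, so $P\nabla\Pi\psi=P\nabla\psi$.

\begin{lemma}\label{lem:rec}
Let $v=K_{\Lambda h}*u$, with $\Lambda$ a large constant, and $p=P\nabla v$. There is a piecewise constant $V\ge0$ with $V\le1-|p|^2$, $\int V\le C\Xi_n$ and
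\begin{equation}\label{eq:rec}
|\nabla v-p|^2\le\tfrac12V,\qquad|\nabla\Pi v-p|^2\le\tfrac12V,\qquad1-P|\nabla\Pi v|^2\ge\tfrac12(1-|p|^2).
\end{equation}
Moreover $\int|g||u-\Pi v|=o(h)$ and $\int m|\nabla u-\nabla v|^2=o(h)$.
\end{lemma}

\begin{proof}
On $T\in\T^n$, let $V$ be the average over $x\in T$ of $\int K_{\Lambda h}(y-x)|\nabla u(y)-p_T|^2dy$. This is the variance of $\nabla u$ under a probability measure for which its mean is $p_T$. Hence $V\le1-|p_T|^2$. Replacing $p_T$ by $\nabla u(x')$, $x'\in T$, can only increase it, so $\int V\le C\Xi_n$ by \eqref{eq:K}.

Differentiating $\nabla v-p_T=K_{\Lambda h}*(\nabla u-p_T)$ and using \eqref{eq:K}, we find $|D^2v|\le C\sqrt V/(\Lambda h)$ on $T$. For large $\Lambda$, this and \eqref{eq:Pi} give the first two inequalities in \eqref{eq:rec}. The third follows from $P|\nabla\Pi v|^2=|p|^2+P|\nabla\Pi v-p|^2$.

By \eqref{eq:cone} and $m\le Cr$, both $|u-v|$ and $|u-\Pi v|$ are at most $Ch\min(1,h/m)$. Their integrals against $|g|$ are $o(h)$ by \eqref{eq:small}. Finally $|\nabla v|\le1$ gives $\int m|\nabla u-\nabla v|^2\le2\int g(u-v)$.
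\end{proof}

\subsection{The equation satisfied by the discrete density}
Write $\rho=\mu_n^*+\delta_n$.

\begin{proposition}\label{prop:eq}
We have $\limsup_n\int\rho\le\int\mu^*$. There are uniformly bounded piecewise constant functions $\omega$, with $\omega\ge|\nabla u_n^*-\nabla v|$ and $\omega_T\ge\osc_T\nabla v$, such that
\begin{equation}\label{eq:gap}
\int\rho\,\omega^2+\int\mu_n^*(1-|\nabla v|^2)=o(h)
\end{equation}
and, for every Lipschitz $\psi$,
\begin{equation}\label{eq:star}
\Big|\int\rho\nabla v\cdot\nabla\psi-\int f\psi\Big|\le C\sum_{T\in\T^n}|T|(\rho_T\omega_T+h)\|\nabla\psi\|_{L^\infty(T)} .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:KKT}, \eqref{eq:ref} and Proposition \ref{prop:upper}, $\int\mu_n^*\le\int fu_n^*\le\int\mu^*+o(1)$. Testing \eqref{eq:KKT} with $\phi=u_n^*-\Pi v$ gives
\begin{equation}\label{eq:identity}
\int(\mu_n^*+2\delta)|\nabla\phi|^2+\int\mu_n^*(1-|\nabla\Pi v|^2)=2\Gamma+2\delta\int\nabla(u-\Pi v)\cdot\nabla\phi,
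\end{equation}
where $\Gamma=\int f\phi-\delta\int\nabla u\cdot\nabla\phi$.

We claim that $\Gamma\le o(h)$. Proposition \ref{prop:upper} and Lemma \ref{lem:rec} give $\int g\phi\le o(h)$, and in case (a) $\Gamma=\int g\phi$. In case (b) we have $g=f$ and $\delta=O(h)$, so it suffices to show that $\liminf\int\nabla u\cdot\nabla\phi\ge0$. Let $\tilde u$ be a uniform limit of a subsequence of $u_n^*$. It is $1$-Lipschitz, because $|P\nabla u_n^*|\le1$. It is a potential of $f$, because \eqref{eq:identity} implies $\int f\phi\ge-C\delta$. Potentials form a convex set on which $u$ minimizes the Dirichlet integral, so $\int\nabla u\cdot\nabla(\tilde u-u)\ge0$. This proves the claim.

By Jensen's inequality and Lemma \ref{lem:rec}, $\int|\nabla(u-\Pi v)|^2\le C\Xi_n$. Since $\delta\,\Xi_n=o(h)$, \eqref{eq:identity} and \eqref{eq:rec} yield
\[
\int\rho|\nabla\phi|^2+\int\mu_n^*(1-|p|^2)+\delta\int V=o(h).
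\]
As $V$ and $P(1-|\nabla v|^2)$ are at most $1-|p|^2$, the choice $\omega_T=\|\nabla\phi\|_{L^\infty(T)}+2\sqrt{V_T}$ satisfies \eqref{eq:gap} and the stated pointwise bounds. Finally, $P\nabla\Pi\psi=P\nabla\psi$ gives
\[
\int_T(\nabla u_n^*\cdot\nabla\Pi\psi-\nabla v\cdot\nabla\psi)=\int_T(\nabla u_n^*-p)\cdot\nabla\Pi\psi-\int_T(\nabla v-p)\cdot\nabla\psi .
\]
Multiply by $\rho_T$, sum, and use \eqref{eq:KKT} and \eqref{eq:Pi} to obtain \eqref{eq:star}.
\end{proof}

\section{Strong convergence of the minimizers to $\mu^*$}\label{sec:strong}

Fix $\eta\in(0,1)$; in this section constants may depend on $\eta$. Set
\begin{gather*}
\lambda=\sqrt h,\qquad K^x(y)=K_\lambda(y-x),\qquad R=K_\lambda*\rho,\qquad S=K_\lambda*m,\\
G=G_n=\{x\in\Omega:\ m(x)>\eta,\ |e(x)\cdot\nu|>\eta\ \text{ for all }\nu\in\Nor\}.
\end{gather*}
In integrals with respect to $y$, the vector $e=e(x)$ is constant. Note that $\int\rho\omega=o(\lambda)$ by \eqref{eq:gap}.

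\subsection{Absence of oscillations below the scale $\sqrt h$}
We first show that near a ray the discrete flow has almost the direction of that ray.

\begin{lemma}\label{lem:tube}
The function $E(x)=h^{-1}\int K^x(1+\rho)|\nabla v-e|^2dy$ satisfies $\int_GE\le C$.
\end{lemma}

\begin{proof}
Let $m(x)>\eta/2$, so that $r(x)\ge c$. Put $\theta(y)=v(y)-u(x)-e\cdot(y-x)$ and $b(y)=1+|y-x|^2/h$. The function $\theta$ does not change when $x$ moves along its ray. By \eqref{eq:cone} and $|u-v|\le Ch$, we have $|\theta|\le Chb$. Also $b^2K^x\le CK_{2\lambda}(\cdot-x)$. Define
\[
\Theta_0(x)=\int K^x\theta\,dy,\qquad\Theta_1(x)=\int\rho K^x\theta\,dy .
\]
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\eta/2]$ and $\chi=1$ on $[\eta,\infty)$. Integrating by parts along the rays and using Lemma \ref{lem:ray},
\begin{equation}\label{eq:Theta}
\Big|\int\chi(m)\Theta_i'\,dx\Big|\le C\int_{\{m>\eta/2\}}|\Theta_i|\le Ch\qquad(i=0,1).
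\end{equation}
Now $-2\Theta_0'=2\int K^x(1-e\cdot\nabla v)\,dy$, so
\begin{equation}\label{eq:leb}
\int\chi(m)\int K^x\big(|\nabla v-e|^2+1-|\nabla v|^2\big)\,dy\,dx\le Ch .
\end{equation}
For $\psi=K^x\theta$ we have
\[
\int\rho\nabla v\cdot\nabla\psi=\frac12\int\rho K^x\big(|\nabla v-e|^2-(1-|\nabla v|^2)\big)+\int\rho\,\theta\,(\nabla v-e)\cdot\nabla K^x-\Theta_1' .
\]
Moreover $|\int f\psi|\le Ch$, $|\theta\nabla K^x|\le C\lambda bK^x$, and at each point of an element $T$,
\[
\|\nabla\psi\|_{L^\infty(T)}\le CK^x\big(|\nabla v-e|+\omega+\lambda b\big).
\]
So \eqref{eq:star} and Young's inequality give
\[
\frac14\int\rho K^x|\nabla v-e|^2\le\Theta_1'+\frac12\int\rho K^x(1-|\nabla v|^2)+CK_{2\lambda}*(\rho\omega^2+h\rho+h)(x).
\]
Integrate against $\chi(m)\,dx$. In the second term on the right write $\rho=\mu_n^*+\delta$, and use \eqref{eq:gap} for $\mu_n^*$ and \eqref{eq:leb} for $\delta$. The other terms are controlled by \eqref{eq:Theta} and \eqref{eq:gap}. The total is at most $Ch$, which together with \eqref{eq:leb} proves the lemma.
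\end{proof}

Transversality enters only in the next lemma, an analogue of the weak $BV$ inequalities for finite volume schemes \cite{EGH}.

\begin{lemma}\label{lem:osc}
Let $\mathcal O(x)=\int K^x|\rho-R(x)|\,dy$. Then $\one_G\,\mathcal O\to0$ and $\one_G\,(\rho-R)\to0$ in measure.
\end{lemma}

\begin{proof}
Fix $L\ge1$, and let $x\in G$ be such that $B=B(x,L\lambda)\subset\Omega_0$. By \eqref{eq:ref}, the other points of $G$ form a set of vanishing measure. Let $F=T\cap T'$ be a facet meeting $B$, with normal $\nu\in\Nor$, and let $p_F$ be a value of $\nabla v$ on $F$. Testing \eqref{eq:star} with $\varphi_F$ gives
\[
|\rho_T-\rho_{T'}|\,|p_F\cdot\nu|\le C(\rho_T\omega_T+\rho_{T'}\omega_{T'}+h).
\]
If $|p_F\cdot\nu|\ge\eta/2$, this bounds the jump. Otherwise $|p_F-e|>\eta/2$, so $|\nabla v-e|^2+\omega\ge c$ on $T\cup T'$, and we bound the jump by $\rho_T+\rho_{T'}$. In both cases
\[
|\rho_T-\rho_{T'}|\le Ch^{-d}\int_{T\cup T'}\big(\rho\omega+h+\rho|\nabla v-e|^2\big).
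\]
Summing over the facets, we find for the total variation of $\rho$ in $B$
\[
\lambda^{1-d}|D\rho|(B)\le C_L\big(\lambda^{-1}K_\lambda*(\rho\omega)(x)+\lambda+\lambda E(x)\big).
\]
The right side tends to $0$ in $L^1(G)$. If $\rho_B$ is the mean of $\rho$ on $B$, Poincar\'e's inequality gives
\[
\mathcal O(x)\le2\int K^x|\rho-\rho_B|\le C_L\lambda^{1-d}|D\rho|(B)+2\int_{\R^d\setminus B}K^x(\rho+\rho_B).
\]
The integral over $x\in\Omega$ of the last term is at most $4\|\rho\|_1\int_{|z|>L}K$. Letting $n\to\infty$ and then $L\to\infty$ proves the first claim.

If $\mathcal O(x)\le t$, then \eqref{eq:K} gives $|R-R(x)|\le3t$ on $B(x,\lambda)$, and so $\int_{B(x,\lambda)}|\rho-R|\le Ct\lambda^d$. The set $\{\mathcal O\le t\}$ is covered by at most $C\lambda^{-d}$ such balls. Hence $\int_{\{\mathcal O\le t\}}|\rho-R|\le Ct$, and the second claim follows from the first.
\end{proof}

\subsection{Comparison along the rays}
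We now differentiate $R$ and $S$ along the rays. As in \cite{DL}, a commutator appears. It need not be small, but by Lemma \ref{lem:osc} it acts on $R$ and $S$ through the same coefficient, which cancels in their ratio.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: two differential equations.} Let $G'=G\cap\{R<S\}$; on this set $R\le C$. Put $\kappa(x)=\int(\nabla v-e)\cdot\nabla K^x\,dy$. By \eqref{eq:K}, $\kappa^2\le E$. We claim that
\begin{equation}\label{eq:odes}
R'=-f+\kappa R+\eps_1,\qquad S'=-f+\kappa S+\eps_2,\qquad\int_{G'}(|\eps_1|+|\eps_2|)\to0 .
\end{equation}
Indeed,
\[
R'=-\int\rho\nabla v\cdot\nabla K^x+\kappa R+\int(\rho-R(x))(\nabla v-e)\cdot\nabla K^x .
\]
By \eqref{eq:star}, the first term differs from $-K_\lambda*f$ by at most $C\lambda^{-1}K_\lambda*(\rho\omega+h)$, which tends to $0$ in $L^1$. On $G'$ the last term is at most $C\sqrt{\mathcal OE}$, by the Cauchy--Schwarz inequality and $|\rho-R(x)|\le C(1+\rho)$. There $\mathcal O\le2R\le C$, so $\int_{G'}\sqrt{\mathcal OE}\to0$ by Lemmas \ref{lem:tube} and \ref{lem:osc}.

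The same computation applies to $S$. In place of \eqref{eq:star} we use the equation $-\dive(m\nabla u)=g$ and the bound $\int m|\nabla u-\nabla v|=o(\lambda)$ from Lemma \ref{lem:rec}. In place of Lemma \ref{lem:osc} we use that $\int K^x|m-S(x)|\,dy\to0$ in $L^1(\Omega)$, which follows from \eqref{eq:ref}.

\emph{Step 2: the ratio.} Let $Y=(S-R)^+/\max(S,\eta/2)$, a Lipschitz function with values in $[0,1]$. Almost everywhere on $G\setminus G'$ we have $Y=Y'=0$. On $G'\cap\{S>\eta/2\}$, \eqref{eq:odes} gives
\[
Y'=\frac{RS'-R'S}{S^2}=\frac fS\,Y+O(|\eps_1|+|\eps_2|).
\]
The set $G'\cap\{S\le\eta/2\}$ has vanishing measure, since $S-m\to0$ in $L^1$. On it $|Y'|\le C(1+|\kappa|+|\eps_1|+|\eps_2|)$, and $\kappa$ is bounded in $L^2(G)$. Altogether,
\[
\int_G|mY'-gY|\to0 .
\]
The set $G$ is a union of components of $\{m>\eta\}$ in rays. At both ends of such a component $\sigma$ we have $m=\eta$. By concavity of $J^{1/(d-1)}$, one of these ends minimizes $J$ on $\overline\sigma$. Integrating $(mJY)'=J(mY'-gY)$ from that end,
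\[
(mJY)(s)\le\eta J(s)+\int_\sigma J\,|mY'-gY|\qquad(s\in\sigma).
\]
Integrate over $s\in\sigma$ and over all components. Since $|\Omega|=1$, we get $\limsup_n\int_GmY\le\eta$. By Lemma \ref{lem:osc} and bounded convergence, it follows that
\[
\limsup_n\int_G(\mu^*-\rho)^+\le\eta .
\]
By \eqref{eq:ref}, $\limsup_n\int_{\Omega\setminus(Z\cup G)}\mu^*$ is at most the integral of $\mu^*$ over
\[
\{\mu^*\le2\eta\}\cup\Big\{0<\min_{\nu\in\Nor}|\nabla u^*\cdot\nu|\le2\eta\Big\}.
\]
Letting $\eta\to0$, we conclude that
\begin{equation}\label{eq:lower}
\int_{\Omega\setminus Z}(\mu^*-\rho)^+\to0 .
\end{equation}

\emph{Step 3: conclusion.} Let $(\bar\mu,\Sigma)$ be a weak$^*$ limit point of $(\rho,\rho\nabla v)$ on $\overline\Omega$. By Proposition \ref{prop:eq}, $-\dive\Sigma=f$, $|\Sigma|\le\bar\mu$ and $\bar\mu(\overline\Omega)\le\int\mu^*$. Uniqueness of the minimal flow forces $\bar\mu=|\Sigma|=\mu^*$. This is the weak$^*$ convergence.

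Consequently every weak$^*$ limit in $L^\infty$ of $\tilde\rho=\min(\rho,\mu^*+1)$ is at most $\mu^*$, so $\limsup\int_{\Omega\setminus Z}(\tilde\rho-\mu^*)\le0$. With \eqref{eq:lower} this gives $\tilde\rho\to\mu^*$ in $L^1(\Omega\setminus Z)$. Hence $\mu_n^*\to\mu^*$ in measure on $\Omega\setminus Z$.

If $|Z|=0$, then $\|\rho-\mu^*\|_1=2\int(\mu^*-\rho)^++\int(\rho-\mu^*)\to0$. Finally, $\|\rho\nabla u_n^*-\mu^*\nabla u^*\|_1$ is at most
\[
\int\rho\omega+\|\rho-m\|_1+\int m|\nabla v-\nabla u|+\|m-\mu^*\|_1+\int\mu^*|\nabla u-\nabla u^*|,
\]
which tends to $0$. Since $\rho-\mu_n^*=\delta_n\to0$, the proof is complete.
\end{proof}

\section{Failure of strong convergence with one refinement for $d\ge3$}\label{sec:counter}

We now take $k=1$ and the Kuhn triangulations, and write $h=2^{-n}$. The elements of $\T^n$ have vertices $z_0\in h\Z^d$ and $z_i=z_{i-1}+h\be_{\pi(i)}$, where $\pi$ is a permutation and $\be_1,\dots,\be_d$ is the canonical basis. The facet normals are parallel to the vectors $\be_i$ and $\be_i-\be_j$.

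\begin{theorem}\label{thm:counter}
For the functionals $\Ene_n^1$ on these meshes the following hold.
\begin{itemize}
\item[(i)] Let $d=3$. There is a bounded source $f$ with $Z=\emptyset$ such that, whenever $\delta_n=O(h_n^2)$, no sequence of minimizers has a subsequence converging to $\mu^*$ in $L^1$.
\item[(ii)] Let $d\ge4$. For every $f\ne0$ and every $\delta_n\to0$, some sequence of minimizers has no subsequence converging to $\mu^*$ in measure.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $\xi=(1,1,-1)$ and $e=(\alpha_1,\alpha_2,\alpha_3)=(1,2,3)/\sqrt{14}$, so that $e\cdot\xi=0$. With $x_0$ the centre of $\Omega$, put
\[
\gamma=\big(\tfrac1{16}-|x-x_0|^2\big)^+,\qquad\Phi=\gamma^4,\qquad H=\{\xi\cdot x>\tfrac12\},\qquad\mu^*=\Phi\,(1+\one_H).
\]
Then $\mu^*$ and $u^*=e\cdot x$ solve \eqref{eq:MK} for the bounded source $f=-(1+\one_H)\partial_e\Phi$, and $Z=\emptyset$. Writing the elements of $\W_n$ as $u^*+w$, and setting $\rho=\mu+\delta$, we find
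\begin{equation}\label{eq:Q}
\Ene_n^1(\mu)=2\int\mu^*-\delta+Q(\rho),\qquad Q(\rho)=\sup_{w\in\W_n}\Big(2\int(\mu^*-\rho)\partial_ew-\int\rho|\nabla w|^2\Big).
\end{equation}
We show that an oscillating density achieves $Q=O(h^2)$, and that strongly convergent densities cannot.

Let $\lambda_0,\dots,\lambda_3$ be the barycentric coordinates of $T\in\T^n$. Let $\varphi_i$ and $\varphi_{ij}$ be the hat functions of $\T^{n+1}$ at $z_i$ and $(z_i+z_j)/2$. Their averages on a facet of $T$ containing the node are $1/12$ and $1/4$. The divergence theorem gives, on $T$,
\begin{equation}\label{eq:hats}
P\nabla\varphi_i=\tfrac14\nabla\lambda_i,\qquad P\nabla\varphi_{ij}=\tfrac34\nabla(\lambda_i+\lambda_j).
\end{equation}

\emph{Step 1: sheets with zero discrete divergence.} Call $T$ \emph{flat} if $\pi=(1,3,2)$ or $\pi=(2,3,1)$. If $\xi\cdot z_0=jh$, a flat element lies in the slab $\{jh\le\xi\cdot x\le(j+1)h\}$, with $z_0,z_2$ on one side and $z_1,z_3$ on the other. For the two types, $(\partial_e\lambda_0,\dots,\partial_e\lambda_3)$ equals respectively
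\[
h^{-1}(-\alpha_1,-\alpha_2,\alpha_1,\alpha_2)\qquad\text{and}\qquad h^{-1}(-\alpha_2,-\alpha_1,\alpha_2,\alpha_1).
\]
We claim that $\sum_T\int_T\partial_e\varphi=0$ for every hat function $\varphi$ of an interior node, the sum being over the flat elements of one slab. We use \eqref{eq:hats}. A vertex on a side of the slab occurs, for each type, once as $z_i$ and once as $z_{i+2}$, and these contributions cancel. The midpoints of $z_0z_2$ and $z_1z_3$ contribute zero. Each remaining edge of a flat element crosses the slab and belongs to exactly one flat element of each type. For the directions $\be_1,\be_2,\be_3,\be_1+\be_2+\be_3$, the first type contributes a fixed multiple of $-\alpha_3,\ \alpha_3,\ \alpha_1-\alpha_2,\ \alpha_2-\alpha_1$, and the second type contributes the opposite. This proves the claim.

Let $\chi$ be the indicator function of the union of the flat elements in $\overline H$, and let $\zeta=\one_H-3\chi$. Then $\int\zeta\,\partial_ew=0$ for compactly supported $w\in\W_n$. Moreover, $\zeta$ has zero mean on each lattice translate in $\Omega$ of the parallelepiped spanned by $h\be_1$, $h(\be_1+\be_3)$ and $h(\be_2+\be_3)$. Indeed, this is a period cell of a slab and has volume $h^3$, and there are two flat elements per period, each of volume $h^3/6$.

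\emph{Step 2: a competitor.} Take $\rho=(1+3\chi)P\Phi+h^2+\delta$, and let $\varpi=\gamma^2+h$. The weight $\varpi$ varies by a bounded factor over distances $O(h)$. Also $\rho\ge c\varpi^2$ and $|\nabla\Phi|+|D^2\Phi|\le C\varpi$. Hence $|\mu^*-\rho-\zeta\Phi|\le Ch\varpi$. With $I'$ the nodal interpolant on $\T^{n+1}$, Step 1 gives, for $w\in\W_n$,
\[
\int\zeta\Phi\,\partial_ew=\int\zeta\,\partial_e\big(\Phi w-I'(\Phi w)\big)-\int\zeta\,w\,\partial_e\Phi .
\]
Estimate the first term by the interpolation error, and the second by Poincar\'e's inequality on the parallelepipeds. This yields
\[
\Big|\int(\mu^*-\rho)\partial_ew\Big|\le Ch\int\varpi\,(|\nabla w|+|w|).
\]
We may assume that $w$ has zero mean on $B(x_0,1/8)$. The weight $\varpi$ is comparable to a superposition of indicator functions of convex subsets of $\Omega$ containing this ball, so $\int\varpi|w|\le C\int\varpi|\nabla w|$. The right side above is thus at most $Ch(\int\rho|\nabla w|^2)^{1/2}$, and $Q(\rho)\le Ch^2$.

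By \eqref{eq:Q}, the same bound on $Q$ holds for $\rho_n=\mu_n^*+\delta_n$, for any minimizer $\mu_n^*$. Equivalently,
\begin{equation}\label{eq:dual}
\Big|\int fw-\int\rho_n\,P\partial_ew\Big|\le Ch\Big(\int\rho_n|\nabla w|^2\Big)^{1/2}\qquad\forall w\in\W_n .
\end{equation}

\emph{Step 3: an oscillating test function.} Let $\psi\in C_c^\infty(\Omega)$. Let $w\in\W_n$ equal $\alpha_i\psi$ at the midpoints of the edges of $\T^n$ parallel to $\be_i$, $i=1,2,3$, and vanish at all other nodes. Then $|w|+h|\nabla w|\le C|\psi|+C_\psi h$. Take an element with $\pi=(i,j,l)$, and let $y_i,y_j,y_l$ be the midpoints of its edges parallel to $\be_i,\be_j,\be_l$. By \eqref{eq:hats}, on this element
\begin{align*}
P\partial_ew&=\frac3{4h}\big[-\alpha_i\alpha_j\psi(y_i)+\alpha_j(\alpha_i-\alpha_l)\psi(y_j)+\alpha_j\alpha_l\psi(y_l)\big]\\
&=\frac38\big[\alpha_i\alpha_j(\be_i+\be_j)+\alpha_j\alpha_l(\be_j+\be_l)\big]\cdot\nabla\psi+O(h).
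\end{align*}
Averaging over the six permutations, $P\partial_ew\to\mathbf b\cdot\nabla\psi$ weakly$^*$ in $L^\infty$, where
\[
\mathbf b=\frac14\sum_{i<j}\alpha_i\alpha_j(\be_i+\be_j),\qquad\mathbf b\cdot\xi=\frac{\alpha_1\alpha_2}2\ne0 .
\]
If a subsequence of $\rho_n$ converged to $\mu^*$ in $L^1$, then \eqref{eq:dual} would give $|\int\mu^*\,\mathbf b\cdot\nabla\psi|\le C\|\psi\|_2$ for all $\psi$, that is, $\partial_{\mathbf b}\mu^*\in L^2$. This is impossible, because $\mu^*$ jumps across the plane $\partial H$, which is transversal to $\mathbf b$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix a minimizer and its potential $u_n^*$. The densities that satisfy \eqref{eq:KKT} with this potential form a nonempty compact polytope of minimizers. Let $\mu_n^*$ be a vertex of it. Then the functionals $w\mapsto\int_T\nabla u_n^*\cdot\nabla w$, for the elements $T$ on which $\mu_n^*>0$, are linearly independent on $\W_n$.

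A dyadic cube $D$ of side $Nh$ contains $d!\,N^d$ elements of $\T^n$ and $(2N+1)^d$ nodes of $\T^{n+1}$. For fixed $D$, therefore,
\[
\limsup_n\frac{|D\cap\{\mu_n^*>0\}|}{|D|}\le\frac{2^d}{d!}\le\frac23 .
\]
By the Lebesgue density theorem we can choose $D$ with $|D\cap\{\mu^*>0\}|>\frac23|D|$. This rules out convergence in measure along any subsequence.
\end{proof}

\end{document}
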